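# The Exact Price of an Unknown Horizon in Sparse Bandit Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A satellite caches $\gamma$ of $M$ address mappings per slot and knows that exactly $K>\gamma$ of them have positive mean net reward. He et al. proved a regret bound of order $\gamma(K-\gamma)\log T+KM$ for this problem. We consider independent rewards with bounded means and gaps bounded away from zero. For every such instance, we obtain regret $O((K-\gamma)\log T+M\log K)$, with explicit leading constants and without knowing the horizon $T$. We then take Bernoulli, Poisson or Gaussian rewards with $K\to\infty$, $K=o(M)$ and $\log\gamma=o(\log K)$. In this regime we determine, to first order, all regret curves attainable by one policy over all horizons, assuming a finite-time consistency condition and averaging over the labels of the mappings. An unknown horizon can increase the leading term of the regret. The smallest possible factor has a closed form for each instance, one randomized algorithm attains it, and its supremum is $e/(e-1)$.

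**Index Terms**—Sparse bandits, multiple plays, anytime regret, ski rental, caching.

## I. Introduction

A satellite can resolve an identifier quickly if the corresponding address mapping is in its cache. Storage is limited and popularity is unknown, so the cache contents have to be learned. He et al. [1] modeled this task as a sparse bandit with multiple plays. The mappings have means $\mu_1\ge\dots\ge\mu_M$, and exactly $K$ of these exceed the caching cost $\beta$. Their Theorem 1 bounds the expected regret of the SULC algorithm by
$$4\alpha\log T\sum_{k=\gamma+1}^{K}(\mu_1-\mu_k)\Big[\frac1{(\mu_k-\beta)^2}+\sum_{i\le\gamma}\frac1{(\mu_i-\mu_k)^2}\Big]+O(KM),\tag{1}$$
where $\alpha\ge1.5$ and the implied constant depends on the gaps.

SULC extends the single-play algorithm of Kwon, Perchet and Vernade [2], who also derived an asymptotic lower bound by the method of Graves and Lai [3]. The authors of [4] and [5] designed algorithms that approach or attain the Graves–Lai constant for general structures, with sparsity among the examples of [5]. Non-asymptotic versions were developed in [6], and unstructured multiple-play bandits were treated in [7], [8]. These results identify the coefficient of $\log T$ for a fixed instance. They do not identify the leading term when $M$ and $K$ are large and $\log(T/M)$ is comparable to $\log K$.

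A related line of work concerns identification. Sequential recovery of a support of size $K$ needs order $\log K$ samples per coordinate [9], [10]. The authors of [11] and [12] proved rank-dependent lower bounds of this kind, up to constants, for selecting the best $K$ arms. Our search cost has the same form as theirs.

A caching policy is not obliged to identify the popular mappings. It may keep testing each unpopular mapping, at a cost that grows with time. Alternatively, it may find all $K$ popular mappings and then stop testing the others. The better choice depends on the horizon, which a satellite generally does not know. This resembles ski rental, whose optimal randomized ratio is $e/(e-1)$ [13]. We make the relation exact. Under the assumptions of Section II, our contributions are as follows.

1) We propose Randomly Timed Certification (RTC), which uses neither the horizon nor the gaps. It reduces the coefficient of $\log T$ in (1) by a factor of order $\gamma$ and replaces $KM$ by $M\log K$ (Theorem 1).

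2) For small $K/M$ and Bernoulli, Poisson or Gaussian rewards, we bound the whole regret curve of any policy satisfying a consistency condition from below by a mixture of explicit curves (Theorem 2). RTC attains every such mixture. The bounds agree up to a factor $1+\varepsilon$ and an additive $O(M\log(e\gamma)+K\log M)$.

3) If also $K\to\infty$, $K=o(M)$ and $\log\gamma=o(\log K)$, we obtain the exact price of an unknown horizon for each instance (Corollary 1). Its supremum is $e/(e-1)$.

Section II describes the model and Section III formulates the problem. Section IV presents RTC and the main results. Section V gives examples and Section VI concludes. The lemmas are proved in the Appendix.

## II. System Overview

### A. System model

There are $M$ mappings, also called arms, and $1\le\gamma<K<M$. In each slot the learner caches at most $\gamma$ arms. For each cached arm it observes a sample and earns that sample minus $\beta$. Samples are independent across arms and slots, and those of arm $m$ are identically distributed with mean $\mu_m$. For the analysis we order the arms so that
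$$\mu_1\ge\dots\ge\mu_K>\beta\ge\mu_{K+1}\ge\dots\ge\mu_M .$$
The first $K$ arms are *popular*. We write $\Gamma=\{1,\dots,\gamma\}$ and $\Delta_m=\mu_\gamma-\mu_m$. The $r$th smallest popular mean is $\nu_r=\mu_{K+1-r}$.

Let $d(x,v)$ be the Kullback–Leibler divergence between the laws with means $x$ and $v$ in one of three families: Bernoulli, Poisson, or Gaussian with a known variance. Let $\bar X_{m,n}$ be the average of the first $n$ samples of arm $m$. Our upper bounds use only the Chernoff inequality
$$\mathbb P\{n\,d(\bar X_{m,n},\mu_m)>z\}\le2e^{-z}.\tag{2}$$
They therefore cover all samples in $[0,1]$ with the Bernoulli divergence, and all sub-Gaussian samples with the Gaussian one. Our lower bounds assume that the samples come from the family itself.

### B. Regular instances

Fix $\rho>0$ and a compact interval $\mathcal I\ni\beta$ inside the open range of means. An instance is *regular* if all its means and $\mu_1+\rho$ lie in $\mathcal I$, and
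$$\mu_K-\beta\ge\rho,\qquad \mu_\gamma-\mu_{\gamma+1}\ge\rho .$$
Every instance with means in the open range and $\mu_\gamma>\mu_{\gamma+1}$ is regular for some $\mathcal I$ and $\rho$. The learner knows $M,K,\gamma,\beta$ and $d$, but neither $\mathcal I$ nor $\rho$.

The positive constants $c$ and $C_0$ depend only on $(d,\beta,\mathcal I,\rho)$, as do those implied by $\asymp$. The constant $C$ may also depend on accuracy parameters such as $\varepsilon$. Constants may change from line to line, and none depends on $M,K,\gamma$ or $T$. For $\mu\in\mathcal I$ we have $d(x,\mu)\ge c\min\{1,(x-\mu)^2\}$. Hence
$$\mathbb P\{|\bar X_{m,n}-\mu_m|>u\}\le2e^{-cnu^2},\qquad 0<u\le1.\tag{3}$$

## III. Problem Formulation

### A. Regret and reliable policies

Let $N_m(T)$ be the number of the first $T$ slots in which arm $m$ is cached. The expected regret is
$$\mathrm{Reg}(T)=T\sum_{i\in\Gamma}(\mu_i-\beta)-\sum_m(\mu_m-\beta)\,\mathbb EN_m(T)\ \ge\ \sum_{m>\gamma}\Delta_m\mathbb EN_m(T).$$
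Its average over all relabelings of the arms is $\overline{\mathrm{Reg}}(T)$. Throughout, $T\ge M$ and $L=\log(T/M)$.

A lower bound for a given instance must exclude policies that simply guess its means. We use a finite-time form of the usual consistency condition.

**Definition 1.** Let $\eta>0$ and $h\ge0$. A policy is *$(\eta,h)$-reliable at $T$* if the following holds on every instance with means in $\mathcal I$ and exactly $K$ popular arms. Each arm $i$ whose mean exceeds the $(\gamma+1)$th largest by at least $\eta$ satisfies
$$\mathbb P\{N_i(T)\le T/4\}\le e^{h-(1-\eta)L}.$$

Omitting such an arm costs at least $\eta$ per slot. The requirement is therefore met on any instance where the regret is at most $\frac34\eta e^hM(T/M)^\eta$.

### B. Problem analysis

For an unpopular arm $j$, define
$$d_j=d(\mu_j,\mu_\gamma),\quad w_j=\frac{\Delta_j}{d_j},\quad s_j=\max_{r\le K}\frac{\log r}{d(\mu_j,\nu_r)},\quad x_j=d_js_j .\tag{4}$$
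We will show that testing $j$ directly takes about $L/d_j$ samples, whereas finding all popular arms takes about $s_j$ samples of $j$. The two amounts coincide at $L=x_j$. On regular instances, $w_j\asymp1$ and $x_j\asymp\log K$. Put
$$A=\sum_{j>K}w_j,\qquad B=\frac1A\sum_{j>K}w_jx_j,$$
$$G=\sum_{k=\gamma+1}^KG_k,\qquad G_k=\frac{\Delta_k}{\min\{d(\mu_k,\mu_\gamma),d(\mu_k,\beta)\}}.$$
Suppose that the search starts at time $Me^y$, where $y\in[0,\infty]$. The corresponding cost curve for the unpopular arms is
$$F_y(L)=\begin{cases}AL,&L<y,\\ \sum_{j>K}w_j\max\{x_j,y\},&L\ge y.\end{cases}\tag{5}$$
Since $\min_yF_y(L)=A\min\{L,B\}$, the benchmark for a learner who knows $T$ is
$$V(T)=A\min\{L,B\}+GL .$$

### C. The rent-or-buy problem

Define
$$\psi(y)=\frac1A\sum_{j>K}w_j(x_j-y)_+,\qquad\Theta(y)=\int_0^y\frac{du}{\psi(u)},\qquad \chi=\frac1{1-e^{-\Theta(B)}}.\tag{6}$$
Then $F_y(L)/A=\min\{L,y\}+\psi(y)\mathbf 1\{y\le L\}$. This is ski rental with a falling purchase price $\psi$.

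If all $x_j$ are equal, then $\Theta(B)=\infty$ and $\chi=1$, and we let $\pi^*$ be the point mass at $B$. Otherwise $\chi>1$, and we let $\pi^*$ have distribution function $(\chi-1)(e^{\Theta(y)}-1)$ on $[0,B]$. As $\psi\le B$, we always have $\chi\le e/(e-1)$.

**Lemma 1.** *For all $L\ge0$, $\mathbb E_{y\sim\pi^*}F_y(L)=\chi A\min\{L,B\}$. For every law $\pi$ there is an $L\in[\min_jx_j,\max_jx_j]$ with $\mathbb E_{y\sim\pi}F_y(L)\ge\chi A\min\{L,B\}$.*

*Proof.* See Appendix A. □

## IV. Caching by Randomly Timed Certification

### A. The RTC algorithm

RTC consists of an engine that fills the cache and a planner that requests additional samples. The KL index is taken from [14], and the use of a single exploring position from [7]. A confidence level tied to the number of exploration rounds appears in [5]. The main planner refines the Round-robin and Force-log phases of [1], [2].

**Engine.** Let $N_m$ and $\bar X_m$ be the current sample count and average of arm $m$. Set
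$$\varphi(n)=\log(2n(n+1)),\qquad \ell_t=\log(1+\gamma t/M),\qquad f(t)=\ell_t+3\log(1+\ell_t).$$
The index at level $z$ is
$$I_m(z)=\sup\{v:\ v\le\bar X_m\ \text{ or }\ N_md(\bar X_m,v)\le z+\varphi(N_m)\},$$
and the evidence that $m$ is popular is
$$W_m=\max_{1\le n\le N_m}\big(n\,d(\bar X_{m,n},\beta)\mathbf 1\{\bar X_{m,n}>\beta\}-\varphi(n)-\log M\big)_+ .$$
If $N_m=0$, then $I_m=\infty$ and $W_m=0$. Let $Q_m$ be the $K$th largest evidence among the arms other than $m$. Round $t$ occupies one or two slots.

1. Put $g=\log\gamma+2\log(1+R/M)$, where $R$ counts the earlier rounds with a request. Let $\mathcal S$ contain the $\gamma$ arms with the largest $I_m(g)$. Let $b$ be the smallest of their indices, held by arm $m_*$.
2. Take the planner's request if it makes one. Otherwise request any $m\notin\mathcal S$ with $I_m((f(t)-Q_m)_+)>b$, if one exists. We call this an *audit*.
3. Cache $\mathcal S$ for one slot. If an arm $m\notin\mathcal S$ was requested, cache $(\mathcal S\setminus\{m_*\})\cup\{m\}$ for a second slot.

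RTC runs a main copy and a pilot copy of the engine, with separate samples and counters. Define
$$J=M\log(e\gamma)+K\log M,\quad \kappa=\max\Big\{1,\sqrt{\tfrac{M\log K}{J}}\Big\},\quad\delta=\kappa^{-1/4},\quad y_0=\delta\log K .$$
We always have $M\log K\le\kappa^2J$. If $\kappa>1$, equality holds and $\kappa^2\le\min\{\log K,M/K\}$.

**Pilot.** Just before its first round $t\ge Me^{y_0}$, the main copy pauses and the pilot runs. Let $n_0=\lceil\kappa\log(e\gamma)\rceil$ and $n_1=\lceil\kappa\log(eM)\rceil$. The stopping index of arm $m$ is the first $n\ge n_0$ with $\bar X_{m,n}\le\beta+2\delta$, capped at $n_1$. The pilot's planner requests any arm that has not reached its stopping index, and the pilot ends when none remains.

Let $\hat\mu_m$ be the average at the stopping index. The arms with $\hat\mu_m>\beta+2\delta$ are the *survivors*, with ordered estimates $\hat\nu_1\le\dots\le\hat\nu_{\hat K}$. Treat them as the popular arms, and give every other arm the mean $\min\{\hat\mu_m,\beta\}$. Formulas (4)–(6) then define $\hat F$, $\hat\chi$ and $\hat\pi^*$.

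**Switching time.** The version RTC($y$) takes $y$ as an input. The *self-tuned* version draws $y$ from $\hat\pi^*$ and truncates it at $\kappa\log K$. It uses $y=0$ if $\hat\pi^*$ is undefined. Put $y'=\max\{y,y_0\}$.

**Main planner.** An arm is called

- *certified* if $W_m\ge f(t)$;
- *active* if $N_m\ge1$, $\bar X_m>\beta$ and $N_md(\bar X_m,\beta)>\varphi(N_m)$;
- *promising* if $N_m\le\kappa\log K$ and $I_m((1+\delta)\log(2r)+\kappa)\ge\hat\nu_r-\delta$ for some $r\le\hat K$.

The planner is silent if $t<Me^{y'}$ or if at least $K$ arms are certified. Otherwise it requests an uncertified arm that is active or promising. If there is none, it requests the least sampled uncertified arm, which we call a *sweep*.

### B. Performance analysis of RTC

We regard the samples of each arm in each copy as an infinite sequence drawn in advance. Within one copy, put
$$Z_m=\sup_{n\ge1}\big(n\,d(\bar X_{m,n},\mu_m)-\varphi(n)\big)_+,\qquad Z_0=\big(\max_{j>K}Z_j-\log M\big)_+ .$$
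By (2) and a union bound, each of these variables exceeds $z\ge0$ with probability at most $e^{-z}$.

For $i\in\Gamma$, call the pair $(t,i)$ *faulty* if $Z_i+Z_0>f(t)$, or if round $t$ has a request and $Z_i>g$. Let $R_m$ count the requests for $m$ in rounds without a faulty pair. Let $R^\circ$ be $\sum_{m>\gamma}\mathbb ER_m$ plus the expected number of planner requests for arms in $\Gamma$. In the next three lemmas, the instance is regular and $\varepsilon\in(0,1]$.

**Lemma 2.** *With any planner, a copy of the engine run for at most $T$ slots has expected regret at most*
$$(1+\varepsilon)\sum_{m>\gamma}\Delta_m\mathbb ER_m+CM\log\big(e\gamma(1+R^\circ/M)\big).$$
*Moreover, for each $\eta\in(0,1)$, both versions of RTC are $(\eta,h)$-reliable at every horizon, with $h=\log\log(e\gamma)+C_\eta$.*

*Proof.* See Appendix B. □

The pilot learns all the curves (5) at once.

**Lemma 3.** *The pilot has expected regret at most $C_0\kappa J$. If $\kappa\ge C_0$, then with probability at least $1-C_0e^{-c\sqrt\kappa}$ it is accurate in the following sense: $K/2\le\hat K\le K$,*
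$$\hat\nu_r\ge\nu_r-\delta\quad(r\le\hat K),\qquad\hat\nu_{\lceil r/2\rceil}\le\nu_r+\delta\quad(r\le K),\tag{7}$$
$$|\hat F_y(L)-F_y(L)|\le C_0\delta F_y(L)\quad\text{for all }y,L.\tag{8}$$

*Proof.* See Appendix C. □

**Lemma 4.** *Given the pilot's output and $y$, the expected regret of the main copy is at most*
$$(1+\varepsilon)[F_y(L)+GL]+C\kappa^3J .$$
*There is a constant $\kappa_0$, depending on $\varepsilon$, such that $C\kappa^3J$ can be replaced by $CJ$ when $\kappa\ge\kappa_0$ and the pilot is accurate.*

*Proof.* See Appendix D. □

These lemmas yield the improvement of (1).

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, on every regular instance and for all $T\ge M$, self-tuned RTC satisfies*
$$\mathrm{Reg}(T)\le(1+\varepsilon)\big[\chi A\min\{L,B\}+GL\big]+CJ.\tag{9}$$
*For every law $\pi$ on $[0,\infty]$, RTC($y$) with $y\sim\pi$ satisfies*
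$$\mathrm{Reg}(T)\le(1+\varepsilon)\big[\mathbb E_\pi F_y(L)+GL\big]+CJ.\tag{10}$$

*Proof.* For the self-tuned choice we always have $F_y(L)\le A(y+B)\le C_0\kappa^3J$. If $\kappa<\kappa_0$, both claims follow directly from Lemmas 3 and 4.

Now let $\kappa\ge\kappa_0$, enlarging $\kappa_0$ as needed. Then $A\asymp M$ and $y_0\le B$. The pilot runs only if $L\ge y_0$, in which case $A\min\{L,B\}\ge c\kappa^{7/4}J$. Its regret is therefore at most $\varepsilon A\min\{L,B\}$. An inaccurate pilot adds at most $C\kappa^3Je^{-c\sqrt\kappa}\le CJ$ in expectation. This proves (10).

By Lemma 1, $\chi$ is the smallest value of $\sup_{L>0}\mathbb E_\pi F_y(L)/\min_yF_y(L)$ over all laws $\pi$. For an accurate pilot, (8) thus gives $\hat\chi\le(1+C_0\delta)\chi$. It also gives $\hat B\le C_0\log K$, so the truncation is inactive. Applying Lemma 1 to $\hat F$ and using (8) again,
$$\mathbb E_{\hat\pi^*}F_y(L)\le(1+C_0\delta)\chi A\min\{L,B\}.$$
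Rescaling $\varepsilon$ proves (9). □

Since $K\log M\le K\log K+M$, the right side of (9) is $O((K-\gamma)L+M\log K)$. For samples in $[0,1]$, Pinsker's inequality gives
$$G\le\frac12\sum_{k=\gamma+1}^K\Delta_k\max\{\Delta_k^{-2},(\mu_k-\beta)^{-2}\},$$
which is smaller than the coefficient in (1) term by term.

### C. Optimality of RTC

We now assume samples from the family and uniformly random labels. The first lemma describes what a reliable policy must have sampled by a given horizon.

**Lemma 5.** *Let $\varepsilon,\theta\in(0,1/2)$, and let $\eta\le\min\{\varepsilon,\rho\}$ be sufficiently small in terms of $\varepsilon$. Consider a regular instance and a policy that is $(\eta,h)$-reliable at $T$. Put $L'=(1-\eta)L-h$ and $q_0=\log(2/\theta^3)$. There are a random $q\ge0$ and a random set of typical arms such that, with $z=(L'-q)_+$,*
$$d_jN_j(T)\ge(1-\varepsilon)\max\{z,\ x_j\mathbf 1\{q\ge q_0\}\}-C\quad\text{for typical }j>K,\tag{11}$$
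$$\Delta_kN_k(T)\ge(1-\varepsilon)G_k(L'-z)-C\quad\text{for typical }k\in\{\gamma+1,\dots,K\}.\tag{12}$$
*In each of these two groups, the expected fraction of atypical arms is at most $14\theta$.*

*Proof.* See Appendix E. □

Applying the lemma at several horizons extracts a random switching time from an arbitrary policy.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\eta,c_\varepsilon,C>0$ with the following properties on every regular instance from the family with $K\le c_\varepsilon M$.*

*(a) If a policy is $(\eta,h)$-reliable at every horizon, there is one law $\pi$ such that, for all $T\ge M$,*
$$\overline{\mathrm{Reg}}(T)\ge(1-\varepsilon)\big[\mathbb E_\pi F_y(L)+GL\big]-C(1+h)M.$$

*(b) If a policy is $(\eta,h)$-reliable at a given $T$, then $\overline{\mathrm{Reg}}(T)\ge(1-\varepsilon)V(T)-C(1+h)M$.*

*Proof.* We may assume that $\varepsilon$ is small. Let $\xi_i=(1+\varepsilon)^i\min_jx_j$ for $0\le i\le i^*$, where $\xi_{i^*}$ is the first of these points that is at least $\max_jx_j$. Since $x_j\asymp\log K$, we have $i^*\le C_0/\varepsilon$. Apply Lemma 5 at each horizon $\lceil Me^{\xi_i}\rceil$. Let $Y$ be the first $\xi_i$ at whose horizon $q\ge q_0$, and let $Y=\xi_{i^*}$ if there is none. We take $\pi$ to be the law of $Y$.

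Fix $T$, apply Lemma 5 there as well, and let $z$ refer to $T$. Put $a_j=L$ if $L<Y$, and $a_j=\max\{x_j,Y\}$ otherwise. Then $\sum_jw_ja_j=F_Y(L)$. We claim that an unpopular arm that is typical at all these horizons satisfies
$$d_jN_j(T)\ge(1-3\varepsilon)\max\{a_j,z\}-C(1+h).\tag{13}$$
The bound by $z$ is part of (11). For $a_j$ there are three cases.

- If $L<\xi_0$, use (11) at $T$. Either $q<q_0$ and $z\ge L'-q_0$, or the bound $x_j\ge L$ applies.
- If $\xi_0\le L<Y$, use the last grid point not exceeding $L$. It is at least $L/(1+\varepsilon)$ and has $q<q_0$.
- If $L\ge Y$, the grid point $Y$ gives the bound by $x_j$, because either $q\ge q_0$ there or $Y=\xi_{i^*}\ge x_j$. The preceding grid point gives $Y/(1+\varepsilon)$. If there is no preceding point, then $Y\le x_j$.

Let $\mathcal E$ be the event that, in each group, at most a fraction $\sqrt\theta$ of the arms is atypical at any of these horizons. Markov's inequality gives $\mathbb P(\mathcal E^c)\le28(i^*+2)\sqrt\theta$.

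The numbers $w_j\max\{a_j,z\}$ are within a factor $C_0$ of one another, and so are the $G_k$. Also, $Gz\le\varepsilon Az$ if $c_\varepsilon$ is small. Choose $\theta$ small in terms of $\varepsilon$. Summing (12) and $w_j$ times (13) over the typical arms gives, on $\mathcal E$,
$$\sum_{m>\gamma}\Delta_mN_m(T)\ge(1-5\varepsilon)[F_Y(L)+GL]-C(1+h)M .$$
For every grid value of $Y$ we have $F_Y(L)\asymp A\min\{L,B\}$. Discarding $\mathcal E^c$ therefore loses at most a fraction $C_0\mathbb P(\mathcal E^c)\le\varepsilon$ of $\mathbb E[F_Y(L)+GL]$. Rescaling $\varepsilon$ proves (a).

For (b), use Lemma 5 at $T$ alone, with $Y=0$ if $q\ge q_0$ and $Y=\infty$ otherwise. Then (13) follows directly from (11). The same summation applies, and $F_Y(L)+GL\ge V(T)$. □

**Corollary 1.** *Consider a sequence of regular instances from the family, with fixed $(d,\beta,\mathcal I,\rho)$ and with $K\to\infty$, $K=o(M)$ and $\log\gamma=o(\log K)$. Admit the policies that, for each $\eta\in(0,1)$, are $(\eta,o(\log K))$-reliable at the horizons for which they are intended. Uniformly over $L\ge c'\log K$, for any fixed $c'>0$:*

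*(i) the optimal averaged regret with a known horizon is $(1+o(1))V(T)$;*

*(ii) self-tuned RTC has regret at most $(\chi+o(1))V(T)$.*

*Moreover, every admitted policy that does not know the horizon has $\overline{\mathrm{Reg}}(T)\ge(\chi-o(1))V(T)$ at some horizon with $L\asymp\log K$.*

*Proof.* At these horizons, $J$ and $(1+h)M$ are $o(V(T))$, and RTC is admitted by Lemma 2. Claim (i) follows from Theorem 2(b) and from (10) with $y=0$ or $y=\infty$. Claim (ii) follows from (9).

For the last claim, apply Lemma 1 to the law given by Theorem 2(a). Rounding the horizon up to an integer changes the bound by $O(M)$. At that horizon, $GL=O(K\log K)=o(V(T))$. □

### D. Complexity analysis of RTC

RTC stores $O(M)$ numbers. A round requires $O(M)$ index evaluations, two sorts and at most $O(MK)$ evaluations of $d$. Since $\psi$ is piecewise linear, $\hat\pi^*$ has a closed form. It is computed once, in $O(MK+M\log M)$ operations.

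## V. Examples and Discussions

### A. Two levels of unpopular mappings

Suppose that the $x_j$ take two values $x'<x''$, and that $x''$ carries a fraction $p$ of the weight $A$. Then $\psi(y)=B-y$ on $[0,x']$ and $\psi(y)=p(x''-y)$ on $[x',B]$. Integration gives
$$\chi=\frac1{1-(1-x'/B)(1-p)^{1/p}}.\tag{14}$$

For example, take Gaussian samples with $\beta=0$, $\gamma=1$ and $\mu_1=1$. Let the other popular means be $0.1$. Let one ninth of the unpopular means be $0$ and the rest be $-1$. As $K\to\infty$, we have $p=0.2$, $x''\sim100\log K$ and $x'\sim(20/11)^2\log K$, so $\chi\approx1.39$. A deterministic $y$ has worst ratio $(y+\psi(y))/\min\{y,B\}$, whose minimum is attained at $y=B$ and is about $1.68$. Randomizing the switching time thus improves the leading term.

In any of the three families, place the unpopular arms at $\beta$ and at a fixed lower mean. Let the common mean of the suboptimal popular arms decrease to $\beta$, so that $x''/x'\to\infty$. Choosing $p\to0$ with $px''/x'\to\infty$ in (14) gives $\chi\to e/(e-1)$. Each fixed choice of means is regular, so Corollary 1 applies to it. Hence $e/(e-1)$ is the exact supremum of the price.

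### B. Scope

The factor $\chi$ multiplies only the cost of the unpopular arms. For a fixed instance, (9) gives $\limsup_T\mathrm{Reg}(T)/\log T\le G$. This is why the price does not appear in the limit studied in [2]–[5].

Theorem 1 holds for all $\gamma<K<M$, but we do not claim that its constants are optimal when $K/M$ is large. If $\gamma$ is a power of $K$, the remainder $J$ has the same order as the search cost, and the exact price remains open. We have not made the dependence of $C$ on the gaps explicit, and we do not treat $\gamma=K$.

## VI. Conclusions

On regular instances, RTC reduces the regret bound for sparse bandit caching to $O((K-\gamma)\log T+M\log K)$ without using the horizon. In the regime of Corollary 1, the optimal regret curves of reliable policies are, to first order, those obtained by starting the search for all popular mappings at a random time. The best law for that time gives the instance-wise price $\chi\le e/(e-1)$, and RTC learns this law from the data.

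## Appendix

### A. Proof of Lemma 1

We use the equalizing argument that is standard for ski rental [13]. The case of equal $x_j$ is immediate, so assume that they are not all equal.

Let $\Pi$ be the distribution function of $\pi^*$. For $L<B$, the derivative of $\mathbb E_{\pi^*}F_y(L)/A$ is $1-\Pi(L)+\psi(L)\Pi'(L)=\chi$. This function vanishes at $0$ and is constant after $B$, which proves the first claim.

For the second claim, put $S(x)=Be^{-\Theta(x)}/\psi(x)$ on $[0,B]$. We have $S(0)=1$ and $(\log S)'=-(1+\psi')/\psi\le0$, with equality below $\min_jx_j$. Draw $L$ with $\mathbb P\{L\ge x\}=S(x)$ on $[0,B]$, placing the remaining mass $S(B)$ at $\max_jx_j$. For $y\le B$,
$$\mathbb EF_y(L)/A=\int_0^yS(x)\,dx+\psi(y)S(y)=B(1-e^{-\Theta(y)})+Be^{-\Theta(y)}=B .$$
For $y>B$ the value is at least $B$, because $y+\psi(y)$ is nondecreasing. On the other hand, $\mathbb E\min\{L,B\}=\int_0^BS=B/\chi$. Averaging over $y\sim\pi$ shows that some $L$ in the support has the required property. □

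### B. Proof of Lemma 2

We first record a counting bound.

**Lemma 6.** *Let $v\in\mathcal I$ with $|v-\mu_m|\ge\eta>0$, and let $a\ge0$. Suppose that $v$ lies between $\mu_m$ and $\bar X_{m,n}$, or that $n\,d(\bar X_{m,n},v)\le a+\varphi(n)$. Then*
$$n\le(1+\varepsilon)\frac a{d(\mu_m,v)}+C(1+Z_m),$$
*where $C$ depends on $\varepsilon$ and $\eta$.*

*Proof.* By uniform continuity, choose $u\in(0,\min\{\eta,1\})$ such that $|x-\mu_m|\le u$ implies $d(x,v)\ge d(\mu_m,v)/(1+\varepsilon/2)$. If $|\bar X_{m,n}-\mu_m|>u$, then $cu^2n\le Z_m+\varphi(n)$. Otherwise, $n\,d(\mu_m,v)\le(1+\varepsilon/2)(a+\varphi(n))$. In both cases the claim follows from $\varphi(n)=o(n)$. □

*Faulty pairs.* Let $\Xi$ be their number. For $i\in\Gamma$, the variables $Z_i$ and $Z_0$ are independent, so $\mathbb P\{Z_i+Z_0>f\}\le(1+f)e^{-f}$. Each value of $R$ occurs in at most one round with a request. Hence
$$\mathbb E\Xi\le\gamma\sum_{t\ge1}(1+f(t))e^{-f(t)}+\sum_{R\ge0}(1+R/M)^{-2}\le4M+2M .$$
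The first sum is bounded by an integral, using $1+f(t)\le4(1+\ell_t)$.

If $(t,i)$ is not faulty and $i\notin\mathcal S$, then
$$b\ge\mu_i.\tag{15}$$
Indeed, in a round with a request, $\mu_i\le I_i(g)\le b$. In any other round, $\mu_i\le I_i((f(t)-Q_i)_+)\le b$. Here we used $Q_i\le Z_0$, which holds because only $K-1$ other arms are popular and $W_j\le Z_0$ for unpopular $j$.

*First slots.* Let $\bar g$ be the final value of $g$. In each round, match $\Gamma\setminus\mathcal S$ with $\mathcal S\setminus\Gamma$. If $i$ is matched with $m$ and $(t,i)$ is not faulty, then $I_m(g)\ge\mu_\gamma$ by (15). Lemma 6 gives $N_m\le C(1+\bar g+Z_m)$, and $m$ is sampled in that round. Therefore
$$\sum_t|\mathcal S_t\setminus\Gamma|\le\Xi+C\sum_m(1+\bar g+Z_m)=:H .$$
The first slots thus cost at most $C_0H$.

*Second slots.* Those in rounds with $\mathcal S\ne\Gamma$ or with a faulty pair also cost at most $C_0H$. Any other second slot costs $\mu_{m_*}-\mu_m$, where $m>\gamma$ is the requested arm. This is at most $(1+\varepsilon)\Delta_m$ unless $\mu_{m_*}>\mu_\gamma+\varepsilon\rho$. In that case,
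$$I_\gamma(g)\ge I_{m_*}(g)\ge\mu_{m_*}>\mu_\gamma+\varepsilon\rho .$$
By Lemma 6, this happens at most $C(1+\bar g+Z_\gamma)$ times. The expected regret is therefore at most
$$(1+\varepsilon)\sum_{m>\gamma}\Delta_m\mathbb ER_m+CM(1+\mathbb E\bar g).$$

An audit of an arm in $\Gamma$ requires $\mathcal S\ne\Gamma$. So the final number of requests satisfies $\mathbb ER\le R^\circ+CM(1+\mathbb E\bar g)$. Jensen's inequality gives
$$\mathbb E\bar g\le\log\gamma+2\log\big(1+R^\circ/M+C(1+\mathbb E\bar g)\big).$$
Since $\mathbb E\bar g$ is finite, it follows that $\mathbb E\bar g\le C\log(e\gamma(1+R^\circ/M))$. This proves the regret bound.

*Reliability.* The bound on $\mathbb E\Xi$ and (15) use no gap assumption. Let $\mu_i\ge\mu_{\gamma+1}+\eta$. If $i\notin\mathcal S$ and $(t,i)$ is not faulty, some $m\in\mathcal S\setminus\Gamma$ has $I_m(g)\ge\mu_i\ge\mu_m+\eta$. Moreover, $g\le\log\gamma+2\log(1+T/M)$. By Lemma 6, the expected number of rounds with $i\notin\mathcal S$, over both copies, is at most $C_\eta M(\log(e\gamma)+L)$.

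There are at least $T/2$ rounds, so $N_i(T)\le T/4$ requires at least $T/4$ rounds with $i\notin\mathcal S$. By Markov's inequality, this has probability at most $C_\eta(\log(e\gamma)+L)e^{-L}$, which gives the stated $h$. □

### C. Proof of Lemma 3

By (3), the expected stopping index of an unpopular arm is at most $n_0+C_0\delta^{-2}$. The expected number of requests is thus at most $M(n_0+C_0\sqrt\kappa)+Kn_1\le C_0\kappa J$. The pilot has no audits, so Lemma 2 with $\varepsilon=1$ bounds its regret.

For large $\kappa$, consider the following events.

1. Every arm has $|\bar X_{m,n_1}-\mu_m|\le\delta$. This fails with probability at most $2M(eM)^{-c\sqrt\kappa}$.
2. All arms in $\Gamma$ survive, and for each $r$ at least half of the $r$ weakest popular arms survive. By (3), popular arms fail to survive independently, each with probability at most $p=C_0(e\gamma)^{-c\kappa}$. This event fails with probability at most $\gamma p+\sum_{r\ge1}2^rp^{r/2}$.
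3. At most $\delta M$ unpopular arms have $|\hat\mu_j-\mu_j|>\delta$. Summing (3) over $n\ge n_0$ and applying Markov's inequality bounds the failure probability by $C_0\delta^{-3}e^{-c\sqrt\kappa}$.

All three hold with probability at least $1-C_0e^{-c\sqrt\kappa}$. In that case every survivor is popular and is estimated within $\delta$. This gives (7) and the bounds on $\hat K$. The estimate of $\mu_\gamma$ is also within $\delta$.

Consider an unpopular arm estimated within $\delta$. By (7) and the local Lipschitz continuity of $d$,
$$|\hat w_j-w_j|\le C_0\delta w_j,\qquad|\hat x_j-x_j|\le C_0\delta x_j+C_0\le C_0\delta x_j .$$
The additive constant accounts for replacing $r$ by $\lceil r/2\rceil$. It is absorbed because $x_j\ge c\kappa^2$.

The other non-survivors number at most $\delta M+K\le2\delta M$. For $\lambda\le\beta<v$, convexity of $d(\cdot,v)$ gives $(v-\lambda)/d(\lambda,v)\le(v-\beta)/d(\beta,v)$. Each of these arms therefore has $\hat w_j\le C_0$ and $\hat w_j\hat x_j\le C_0\log K$. Since $A\asymp M$ and $\sum_jw_j\max\{x_j,y\}\asymp M(\log K+y)$, (8) follows. □

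### D. Proof of Lemma 4

We use $f(Me^x)\le(1+\varepsilon)x+C\log(e\gamma)$ for $x\ge0$. Successive requests for an arm occur at different values of its sample count. In a round with a request and no faulty pair, $b\ge\mu_\gamma$. An audited arm then has its audit index above $\mu_\gamma$.

*Popular arms.* Let $\gamma<k\le K$. At an audit counted by $R_k$, Lemma 6 applies with $v=\mu_\gamma$ and $a=f(T)$. The planner requests only uncertified arms, and for these Lemma 6 applies with $v=\beta$ and $a=f(T)+\log M$. Taking the larger of the two bounds,
$$\sum_{k=\gamma+1}^K\Delta_k\mathbb ER_k\le(1+\varepsilon)^2GL+CJ .$$
In the same way, the expected number of planner requests for $\Gamma$ is at most $C\gamma(f(T)+\log M)$.

*Unpopular arms.* We bound the four kinds of request for an arm $j>K$.

(a) Before round $Me^{y'}$, an audit uses a level of at most $f(Me^{\min\{L,y'\}})$. Later audits occur only when $K$ arms are certified. Then either $j$ is uncertified and its level is zero, or $j$ is certified and its level is at most $f(t)\le Z_j$. By Lemma 6, every audit counted by $R_j$ has
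$$N_j\le(1+\varepsilon)^2\min\{L,y'\}/d_j+C(\log(e\gamma)+Z_j).\tag{16}$$

(b) By (2), the expected number of sample counts at which $j$ is active is at most $\sum_n2e^{-\varphi(n)}=1$.

(c) A promising arm has $N_j\le\kappa\log K$.

(d) By Lemma 6, an inactive popular arm has at most $\tau=C_0(1+\max_{k\le K}Z_k)$ samples. At a sweep, some popular arm is uncertified, inactive and not promising. The requested arm therefore has $N_j\le\tau$. Moreover, $(\mathbb E\tau^2)^{1/2}\le C_0\log K$.

Since $A\min\{L,y'\}\le F_y(L)+Ay_0$, these bounds always give
$$\sum_{j>K}\Delta_j\mathbb ER_j\le(1+\varepsilon)^2F_y(L)+C\kappa^3J.\tag{17}$$

Now let the pilot be accurate and $\kappa$ be large. Then $y_0\le\min_jx_j$, so $F_{y'}(L)\le F_y(L)$. If $L<y'$, the planner never acts, and (16) gives (17) with $CJ$ as its last term.

If $L\ge y'$, we sharpen (c) and (d). By (7), a promising arm $j$ has $I_j((1+\delta)\log(2r)+\kappa)\ge\nu_r-2\delta$ for some $r$. Recall that $s_j\asymp\log K\ge\kappa^2$. For large $\kappa$, Lemma 6 gives
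$$N_j\le(1+\varepsilon)^2s_j+C(1+Z_j).\tag{18}$$

With probability at least $1-(1+1/\delta)e^{-\kappa}$, we have $Z_{K+1-r}\le(1+\delta)\log r+\kappa$ for all $r\le K$. On this event, $\tau\le\kappa\log K$. By (7), an inactive popular arm of rank $r$ is then promising, as witnessed by $\lceil r/2\rceil$. So no sweep occurs on this event. By the Cauchy–Schwarz inequality, sweeps contribute at most $CM(\log K)e^{-\kappa/4}\le CJ$.

Taking the larger of (16) and (18) for each arm, we obtain
$$\sum_{j>K}\Delta_j\mathbb ER_j\le(1+\varepsilon)^2\sum_{j>K}w_j\max\{x_j,y'\}+CJ .$$
This is again (17) with $CJ$ as its last term.

*Conclusion.* In either case, let $\Phi\ge GL+J$ be the resulting bound on $\sum_{m>\gamma}\Delta_m\mathbb ER_m$. Since $G\ge c$, we have $R^\circ\le C\gamma\Phi$. The remainder in Lemma 2 is thus at most
$$CM\log(e\gamma)+CM\log(1+\Phi/M)\le\varepsilon\Phi+CJ .$$
Rescaling $\varepsilon$ completes the proof. □

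### E. Proof of Lemma 5

Write $N_m=N_m(T)$. Let $\mathcal L_m(v)$ be the log-likelihood ratio of mean $v$ against mean $\mu_m$ for the observed samples of arm $m$. It equals $-N_md(\mu_m,v)$ plus a bounded multiple of the centered sample sum.

*Step 1: popular arms that look unpopular.* This step uses a coupling in the spirit of the simulation arguments of [11], [12].

Fix $j>K$, and let $r$ attain the maximum defining $s_j$. Let $\mathcal G$ contain the $r$ weakest popular arms, and put
$$\Lambda_j=\frac1r\sum_{k\in\mathcal G}e^{\mathcal L_k(\mu_j)},\qquad n=\lfloor(1-\varepsilon)s_j-C_1\rfloor,$$
where $C_1$ is a large constant. We show that, if $n\ge1$,
$$\mathbb P\{N_j\le n,\ \Lambda_j\le\theta^2\}\le11\theta.\tag{19}$$

Let $\mathcal T$ be the set of sequences of $n$ samples whose sum is within $C_0\sqrt{n/\theta}$ of $n\mu_j$. Under mean $\mu_j$ it has probability at least $1-\theta$, by Chebyshev's inequality. Let $P^\circ$ be that law conditioned on $\mathcal T$. For $k\in\mathcal G$, the density of $n$ samples of mean $\mu_k$ relative to mean $\mu_j$ is at least $e^{-n\,d(\mu_j,\nu_r)-C\sqrt n}$ on $\mathcal T$. Their law therefore dominates $pP^\circ$, where
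$$p=\tfrac12e^{-n\,d(\mu_j,\nu_r)-C\sqrt n}.$$
Since $C\sqrt n\le\varepsilon n\,d(\mu_j,\nu_r)+C$, a large $C_1$ ensures $rp\ge1/\theta$.

We may thus generate the samples as follows. Put each $k\in\mathcal G$ into a set $\mathcal C$ independently with probability $p$. Draw its first $n$ samples from $P^\circ$ if $k\in\mathcal C$, and from the residual law otherwise. Later samples are independent and have their true law. Outside an event of probability at most $5\theta$, we have $|\mathcal C|\ge rp/2$ and the first $n$ samples of $j$ lie in $\mathcal T$.

Condition on such a set $\mathcal C$ and on this property of $j$. The arms in $\mathcal C\cup\{j\}$ then have independent, identically distributed prefixes. Order them by the slot of their $(n+1)$th sample. Break ties by label, and put last, also by label, those that receive no such sample by time $T$.

This order is uniformly random. To see this, condition further on the labels occupied by these arms, the prefix attached to each label, the later samples attached to each arm, the labels and samples of all other arms, and the policy's randomness. The assignment of these arms to their labels remains uniform. The next label in the order is determined by the arms assigned to the preceding labels. Its arm is therefore uniform among those that remain.

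Let $\mathcal D=\{k\in\mathcal C:N_k\le n\}$. If $N_j\le n$, every arm after $j$ in the order belongs to $\mathcal D$. Hence
$$\mathbb P\{N_j\le n,\ |\mathcal D|<\theta rp\}\le5\theta+\frac{\theta rp+1}{rp/2}\le9\theta.\tag{20}$$

Let $\mathbb P_k$ denote the instance in which $\mu_k$ is changed to $\mu_j$, and let $\mathcal A=\{\Lambda_j\le\theta^2\}$, viewed as a set of observed histories. The event $\mathcal A\cap\{N_k\le n\}$ depends on the samples of $k$ only through its prefix. Therefore
$$\mathbb P(\mathcal A,\ k\in\mathcal D)=p\,\mathbb P_k(\mathcal A,\ N_k\le n\mid\text{prefix of }k\text{ in }\mathcal T)\le2p\,\mathbb P_k(\mathcal A).$$
Summing over $k\in\mathcal G$ and changing measure,
$$\mathbb E[|\mathcal D|\mathbf 1_{\mathcal A}]\le2rp\,\mathbb E[\Lambda_j\mathbf 1_{\mathcal A}]\le2rp\theta^2 .$$
Thus $\mathbb P(\mathcal A,\ |\mathcal D|\ge\theta rp)\le2\theta$. Together with (20), this proves (19).

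*Step 2: one statistic for all arms.* For $\gamma<k\le K$, put $\Lambda_k=e^{\mathcal L_k(\beta)}$. Define
$$\Lambda=\frac1{2(K-\gamma)}\sum_{k=\gamma+1}^K\Lambda_k+\frac1{2(M-K)}\sum_{j>K}\Lambda_j,\qquad q=(-\log\Lambda)_+ .$$
This is the likelihood ratio of a mixture of instances, each of which makes one popular arm unpopular.

Let $v=\mu_\gamma+\eta$. Set $\Omega_j=\Lambda e^{\mathcal L_j(v)}$ for $j>K$, and $\Omega_k=e^{\mathcal L_k(v)}$ for $\gamma<k\le K$. Each $\Omega_m$ is the likelihood ratio of a mixture of instances with exactly $K$ popular arms. In all of them, arm $m$ exceeds the $(\gamma+1)$th largest mean by at least $\eta$. Reliability and a change of measure give
$$\mathbb P\{N_m\le T/4,\ \Omega_m>e^{-L'}/\theta\}\le\theta.\tag{21}$$

For any fixed $u>0$, with probability at least $1-\theta$, the centered sum of the first $n$ samples of arm $m$ has absolute value at most $un+C$ for all $n$. This follows from (3) for large $n$ and from Chebyshev's inequality for the finitely many other $n$. If $u$ and $\eta$ are small in terms of $\varepsilon$, this event implies
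$$-\mathcal L_m(v)\le\frac{N_md(\mu_m,\mu_\gamma)}{1-\varepsilon}+C,\qquad-\mathcal L_m(\beta)\le\frac{N_md(\mu_m,\beta)}{1-\varepsilon}+C,\tag{22}$$
where the second inequality is asserted only for popular $m$.

*Step 3: typical arms.* Call an arm $m>\gamma$ typical if (22) holds, $\Lambda_m\le2\Lambda/\theta$, and the event in (21) does not occur. For an unpopular arm with $n\ge1$, also require that the event in (19) does not occur. In each group, $\Lambda_m>2\Lambda/\theta$ holds for at most a fraction $\theta$ of the arms. The expected atypical fraction is therefore at most $14\theta$.

Let $j>K$ be typical. If $N_j>T/4$, then $d_jN_j\ge L-C\ge z-C$. Otherwise $-\mathcal L_j(v)\ge L'-q-\log(1/\theta)$, and (22) gives $d_jN_j\ge(1-\varepsilon)z-C$. If $q\ge q_0$, then $\Lambda_j\le\theta^2$, so $N_j\ge(1-\varepsilon)s_j-C$. This last bound is trivial when $n<1$. We have proved (11).

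Let $k\in\{\gamma+1,\dots,K\}$ be typical. The same argument gives $d(\mu_k,\mu_\gamma)N_k\ge(1-\varepsilon)L'-C$. From $\Lambda_k\le2\Lambda/\theta$ and (22), we also obtain $d(\mu_k,\beta)N_k\ge(1-\varepsilon)q-C$. Since $\min\{L',q\}=L'-z$, (12) follows. □
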